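# What All Good Time-Series Anomaly Detection Metrics Agree On

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings of time-series anomaly detectors depend on the evaluation metric. Wagner et al. (2025) proposed nine properties that a metric should satisfy, but many metrics satisfy them, and a detector that wins under one can lose under another. We determine exactly which comparisons come out the same under all of these metrics, and we give a linear-time test for this consensus. We then ask whether reporting several metrics can replace the test. For a fixed number $a$ of anomalies of length $L$, the smallest collection of metrics whose unanimous verdict equals the consensus has size $\Theta(L^{4a-2})$. One property causes this growth: without the property on the user's trust, the size is $\Theta(aL^2)$.

## 1 Introduction

Progress in time-series anomaly detection (TSAD) is measured by comparing binary predictions with a ground truth. Dozens of metrics are in use, and they often order the same detectors differently. Wagner et al. (2025) responded with nine formal properties. They showed that none of 37 existing metrics has all nine, and constructed one that does, LARM. We call a metric with all nine properties *admissible*.

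Admissibility does not determine a ranking. When LARM prefers one detector, this may follow from the properties, or it may follow from LARM's particular weights. Each property covers predictions that differ in one narrow way, while real predictions differ in many ways at once. We therefore ask: **which comparisons do the nine properties force, and how many metrics does it take to see them?**

Our contributions are as follows.

- **An exact description of the consensus** of all admissible metrics, for every ground truth and every pair of predictions (Theorems 5.1 and 5.2).
- **A linear-time test** for a metric-independent win, which also identifies every ranking that an admissible metric can produce (Corollary 5.3).
- **Bounds on the number of metrics** needed to reproduce the consensus, tight up to a constant factor per anomaly (Theorems 6.1 and 6.2).

## 2 When is a win independent of the metric?

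The properties reward more true positives, earlier true positives, and fewer alarms. One might expect that a prediction which is at least as good in all three respects must win. The following pairs show predictions inside a single anomaly.

| | $x$ | $y$ | Does every admissible metric prefer $y$? |
|---|---|---|---|
| (a) | `1001101` | `1010110` | no |
| (b) | `101000` | `111001` | no |
| (c) | `10100001` | `11100101` | yes |

In (a), both predictions raise three alarms, and each true positive of $y$ comes no later than its counterpart in $x$. In (b), both raise two alarms, and $y$ contains every true positive of $x$. In each case, some admissible metric strictly prefers $x$.

Pair (c) is pair (b) with the same two symbols appended to both predictions. The comparison is now forced, although no single property applies to it. It follows from a detour through a time step that neither prediction flags:

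$$10100001\to10100011\to10100111\to11100101 .$$

**These examples identify the difficulty.** The properties interact over long distances, so their joint consequences cannot be read off one property at a time.

## 3 Related Work

**Properties of TSAD metrics.** The properties and LARM are due to Wagner et al. (2025). Sørbø and Ruocco (2024) compare metrics on constructed examples, and Lyu (2026) measures their robustness and rank agreement on benchmarks. These works examine given metrics. We know of no earlier description of what all admissible metrics have in common.

**Metric-independent comparisons.** The closest work is in information retrieval. Ferrante et al. (2015) order result lists by replacements and swaps. Moffat and Mackenzie (2023) decide this order by comparing prefix sums, and propose reporting it instead of a palette of metrics. We take that viewpoint from them. Their two rules are unconditional versions of Properties 7 and 9. The conditions on alarm counts change the problem: prefix sums would order both (a) and (b). Amigó et al. (2011) study unanimity within a given collection of metrics.

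**Order dimension.** The number of scores needed to represent a partial order is its dimension (Dushnik and Miller, 1941), which economists study as multi-utility representation (Ok, 2002). Our lower bounds use the classical method of standard examples (Trotter, 1992).

**Constrained exchange dynamics.** The exchanges $1011\leftrightarrow1101$ and $0010\leftrightarrow0100$, which appear in our proofs, also generate the folded XXZ chain (Zadnik and Fagotti, 2021). Our dynamics is directed and long-range, and we use no results about that model.

## 4 Formalizing Agreement

### 4.1 Formal Problem Setting

Fix a ground truth $g\in\{0,1\}^n$. Its maximal intervals of ones are the *anomaly windows* $A$, and its maximal intervals of zeros are the *normal windows* $N$. We assume that there are $a\ge1$ anomaly windows. The number $b$ of normal windows lies between $a-1$ and $a+1$. A prediction $p$ restricts to a word $p_A$ or $p_N$ on each window.

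For a word $x\in\{0,1\}^L$ we set $x_0=x_{L+1}=0$. We write $|x|$ for its number of ones and $r(x)$ for its number of *alarms*, the maximal intervals of ones. For $x\neq0$, the positions of the first and last one are $f(x)$ and $\ell(x)$. We call $f(x)$ the *onset*.

The *consensus* is the relation

$$q\preceq p\iff m(g,q)\le m(g,p)\ \text{ for every admissible } m .$$

### 4.2 Assumptions

We use the nine simple properties of Wagner et al. Properties 2 and 8 refer to the last or first true positive in a window, so we apply them only when it exists.

We do not treat their advanced properties, which as printed admit no metric. For $g=01110$, the advanced redundant-alarms property prefers $01000$ to $01010$. The advanced true-positives property prefers the reverse, because it omits the condition on alarm counts.

### 4.3 Properties as Moves

Each property describes a move from one prediction to another. Windows that are not mentioned stay unchanged.

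| Property | Move | Window | Effect |
|---|---|---|---|
| 1 | detect | anomaly | The zero word becomes any nonzero word. |
| 2 | cut | anomaly | All ones after a chosen one are deleted, and $r$ drops by exactly 1. |
| 3 | trim | normal | A one is deleted, and $r$ is unchanged. |
| 4 | reduce | normal | The word becomes any word with smaller $r$. |
| 5 | permute | normal | The word becomes any word with the same $r$ and number of ones. |
| 6 | trade | one of each | A normal word with exactly one 1 becomes zero. An anomaly word becomes any word with the same $r$. |
| 7 | fill | anomaly | A zero becomes a one, and $r$ does not increase. |
| 8 | jump | anomaly | The word becomes any word with the same $r$ and number of ones, and an earlier onset. |
| 9 | shift | anomaly | A one is exchanged with an earlier zero, and $r$ does not increase. |

A metric is admissible exactly when every permute leaves it unchanged and every other move strictly increases it.

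**Lemma 4.1.** *We have $q\preceq p$ if and only if a sequence of moves leads from $q$ to $p$.*

Thus, if $q\preceq p$, every admissible metric strictly prefers $p$, unless the two differ only by permutes. For words in an anomaly window, we write $x\preceq y$ if detects, cuts, fills, jumps and shifts lead from $x$ to $y$.

## 5 Where admissible metrics agree

We first reduce the consensus to individual anomalies. When comparing $q$ with $p$, call an anomaly window *bad* if $q_A\not\preceq p_A$. Call a normal window *cleared* if $q_N\neq0=p_N$.

**Theorem 5.1.** *We have $q\preceq p$ if and only if all of the following hold.*

1. *In every normal window, $(r(p_N),|p_N|)\le(r(q_N),|q_N|)$ lexicographically.*
2. *In every anomaly window with $q_A\ne0$, we have $1\le r(p_A)\le r(q_A)$.*
3. *There are at most as many bad windows as cleared windows.*

The main work is to decide which windows are bad. The *latch* $\bar x$ of a nonzero word is obtained by setting positions $\ell(x)+1,\dots,L$ to one. Let $h_x(k)$ count the ones up to position $k$, and let $r_x[j,k]$ count the alarms of $x$ restricted to $[j,k]$. For $0\le j\le k\le L+1$, define

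$$\Phi_{jk}(x)=h_x(j)+h_x(k)-r_x[j,k],\qquad \Psi_j(x)=h_x(j)-r_x[j,L+1].$$

We write $x\sqsubseteq y$ if none of these quantities is larger for $x$ than for $y$. The inequalities for $\Phi$ say that any surplus of alarms of $y$ on an interval must be covered by its lead in true positives at the two ends of that interval.

Finally, let $e_x(k)$ count the $i\le k$ with $x_{i-1}=x_i=1$. Put $\mu_x(r(x))=|x|$, and for $1\le s<r(x)$ put

$$\mu_x(s)=s+\min\{\eta\ge0:\ e_x(f(x)+\eta+2s-2)\le\eta\}.$$

**Theorem 5.2.** *The zero word lies strictly below all other words. For nonzero words, $x\preceq y$ requires $r(y)\le r(x)$ and $\delta:=f(x)-f(y)\ge0$. Given these two conditions:*

1. *If $\delta=0$, then $x\preceq y$ if and only if $\bar x\sqsubseteq\bar y$ and, in addition, either $|x|\le|y|$ or $\Psi_j(\bar x)<\Psi_j(\bar y)$ for all $j$.*
2. *If $\delta\ge1$ and $r(y)=r(x)$, then $x\preceq y$ if and only if $|x|\le|y|$.*
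3. *If $\delta=1$ and $s:=r(y)<r(x)$, then $x\preceq y$ if and only if $\mu_x(s)\le|y|$ or $\mu_x(s+1)<|\bar y|$.*
4. *If $\delta\ge2$ and $r(y)<r(x)$, then $x\preceq y$.*

This explains the negative examples of Section 2. In (a), $\Phi_{0,5}(\bar x)=1>0=\Phi_{0,5}(\bar y)$. In (b), $\Psi_{L+1}(\bar x)=|\bar x|=5>4=|\bar y|$.

**Corollary 5.3.** *Whether $q\preceq p$ can be decided in $O(n)$ time. Some admissible metric ranks $p_1,\dots,p_k$ in strictly decreasing order if and only if there are no $i<j$ with $p_i\preceq p_j$.*

The proofs are in Appendices A–C.

## 6 Towards Metric-Independent Evaluations

A common way to argue that a win is robust is to report several metrics. Call real-valued functions $m_1,\dots,m_K$ a *complete panel* for $g$ if, for all predictions $p$ and $q$,

$$q\preceq p\iff m_i(q)\le m_i(p)\ \text{ for all } i .$$

Let $K(g)$ be the smallest size of a complete panel. Requiring the members to be admissible does not change $K(g)$ (Appendix A). Any smaller panel of admissible metrics is therefore unanimous on some comparison that another admissible metric strictly reverses.

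**Theorem 6.1.** *There are absolute constants $c,C>0$ such that every ground truth with anomaly lengths $L_1\ge\dots\ge L_a$ satisfies*

$$c^a\,L_1^2\prod_{i=2}^aL_i^4\ \le\ K(g)\ \le\ C^a\,L_1^2\prod_{i=2}^aL_i^4 .$$

*Moreover, $K(g)\ge\prod_i(L_i-1)\big/\sum_i(L_i-1)$ whenever $L_a\ge2$.*

The second bound is useful for short anomalies. Ten anomalies of eleven time steps each already require at least $10^8$ metrics, and it suffices to consider predictions with at most one positive per window.

The exponents have a simple interpretation. Inside one anomaly, a comparison can fail in ways indexed by four numbers: the onset, the two ends of an interval, and a threshold. Trades force a panel to handle combinations of failures across anomalies. A single score can absorb the two ordered parameters, onset and threshold, of one anomaly. Without trades, the product becomes a sum.

**Theorem 6.2.** *If Property 6 is removed from the definition of admissibility, then $K(g)=\Theta\big(\sum_iL_i^2\big)$, with absolute constants.*

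Both proofs are in Appendix D.

## 7 Conclusion

We determined all comparisons that follow from the nine simple properties. They can be recognized in linear time, yet reproducing them with metrics takes exponentially many in the number of anomalies. An evaluation that claims independence from the choice of metric should therefore test the consensus directly. Our panel bounds concern all possible predictions, and we have not measured how often actual detectors are comparable. The optimal constants in Theorem 6.1 remain open.

## A From Properties to Moves

We use the following instance of LARM:

$$m_0(p)=\frac1a\sum_{A:\,p_A\ne0}\frac{1+\sum_i(p_A)_i2^{-i}}{2^{r(p_A)}}-\sum_N\Big(2r(p_N)+\frac{|p_N|}{|p_N|+1}\Big).$$

It is admissible. Each numerator lies in $(1,2)$, so cuts increase $m_0$. Fills, jumps and shifts increase the numerator without increasing $r$. The first term lies in $[0,1)$, so trades increase $m_0$. The other moves are immediate.

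If $G$ never decreases along a move, then $G+\varepsilon m_0$ is admissible for every $\varepsilon>0$. For small $\varepsilon$, it retains all strict preferences of $G$. In particular, every complete panel can be made admissible. Since the properties never compare different ground truths, we can use $m_0$ on all other ground truths.

**Proof of Lemma 4.1.** A sequence of moves clearly gives $q\preceq p$. If there is none, let $G$ be the indicator of the predictions reachable from $q$. For small $\varepsilon$, the admissible metric $G+\varepsilon m_0$ prefers $q$ to $p$. ∎

**Proof of Theorem 5.1.** Every move respects conditions 1 and 2. A sequence from $q$ to $p$ must use a trade in each bad window. Each trade involves one anomaly window and clears a normal window, which then stays zero. This gives condition 3.

Conversely, every lexicographic decrease in a normal window can be achieved by one reduce, or by trimming ends of alarms and then permuting. Assign a distinct cleared window $N$ to each bad window $A$. Bring $q_N$ down to a single one, and cut $q_A$ down to $r(p_A)$ alarms. A trade now produces $p_N$ and $p_A$. All remaining windows can be treated separately. ∎

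## B Fills and Shifts

All words in this appendix are nonzero. The following result is the core of Theorem 5.2.

**Proposition B.1.** *Fills and shifts lead from $x$ to $y$ if and only if $\bar x\sqsubseteq\bar y$ and $|x|\le|y|$.*

### B.1 Definitions

For $1\le k\le L+1$, *pair $k$* of $x$ is $(x_{k-1},x_k)$. Among the first $k$ pairs, $e_x(k)$ counts those equal to $11$. Let $d_x(k)$ count those different from $00$. If $\rho(k)$ alarms have started by position $k$, then

$$e_x(k)=h_x(k)-\rho(k),\qquad d_x(k)=h_x(k)-x_k+\rho(k),\qquad r_x[j,k]=x_j+\rho(k)-\rho(j).$$

Hence $\Phi_{jk}(x)=d_x(j)+e_x(k)$ and $\Psi_j(x)=d_x(j)-r(x)$. Since $e_x(L+1)=|x|-r(x)$, we also have

$$\Phi_{jk}(x)\le\Psi_j(x)+|x|,\tag{1}$$

with equality if no pair after the $k$-th is $11$.

For two words, put $E=e_y-e_x$, $D=d_y-d_x$ and $\sigma=r(x)-r(y)$. Then $x\sqsubseteq y$ means

$$D(j)+E(k)\ge0\quad(j\le k),\qquad D(j)+\sigma\ge0\quad(\text{all } j).\tag{2}$$

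Taking $j=0$ gives $E\ge0$ and $\sigma\ge0$. Conversely, (2) holds whenever $E,D,\sigma\ge0$. In particular, it holds if $\sigma\ge0$ and $x\subseteq y$, meaning that every one of $x$ is a one of $y$.

The *degree* of position $i$ is $\deg_x(i)=x_{i-1}+x_{i+1}$. The *gain* $\tau$ of moving a one from position $v$ to a zero at $u<v$ is the resulting decrease in $r$. If $u\le v-2$, then $\tau=\deg_x(u)-\deg_x(v)$. For an adjacent exchange $\alpha01\beta\to\alpha10\beta$, we have $\tau=\alpha-\beta$. The move is a shift when $\tau\ge0$, and we call it *neutral* when $\tau=0$.

### B.2 Necessity

**Lemma B.2.** *If a fill, shift or cut leads from $x$ to $y$, then $\bar x\sqsubseteq\bar y$. For a cut, $\Psi_j(\bar x)<\Psi_j(\bar y)$ for all $j$.*

*Proof.* First consider a shift from position $v$ with gain $\tau$, without latching. For $k<v$, inclusion gives $E(k),D(k)\ge0$. The words agree after $v$, and their totals are $e=|x|-r$ and $d=|x|+r$. Therefore

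$$(E(k),D(k))=(\tau,-\tau)\qquad(k>v).\tag{3}$$

At $k=v$, the values are $\tau+x_{v+1}$ and $-\tau+1-x_{v+1}$. So (2) holds with $\sigma=\tau$.

Latching preserves $r$. A shift from $v<\ell(x)$ is also a shift from $\bar x$ to $\bar y$, so the computation above applies. For a shift from $\ell(x)$, a fill or a cut, we have $\bar x\subseteq\bar y$ and $\sigma\ge0$. For a cut, $D\ge0$ and $\sigma=1$ give strictness. ∎

Fills and shifts never decrease $|x|$, so the conditions of Proposition B.1 are necessary.

### B.3 An Exchange Lemma

Call $(x,y)$ *good* if $x\sqsubseteq y$ and $\ell(x)\ge\ell(y)$.

**Lemma B.3.** *If $(x,y)$ is good and $x\ne y$, there is a different good pair $(x^*,y^*)$ such that fills and shifts lead from $x$ to $x^*$ and from $y^*$ to $y$.*

*Proof.* An *advance* applies a shift to $x$. A *retreat* undoes a shift in $y$, moving a one to the right, and its gain is that of the undone shift. We call both *exchanges*. A position is a *spike* if $x$ and $y$ read $000$ and $010$ around it. It is a *hole* if they read $101$ and $111$.

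**Case I: $x\subseteq y$.** Here $\ell(x)=\ell(y)$. It suffices to preserve inclusion, the equality of last positions, and $\sigma\ge0$. Let $S$ be the set of positions where the words differ.

If some $i\in S$ has degree 1 in $x$, fill it. If it has degree 1 in $y$, delete it from $y$, which undoes a fill.

Otherwise no two elements of $S$ are adjacent, since the first element of a longer block would have degree 1 in one of the words. So $S$ consists of spikes and holes, and $\sigma=\#\text{holes}-\#\text{spikes}$. If $\sigma\ge1$, fill a hole. If $\sigma=0$, choose $i'<i$ in $S$, one of each kind. The following exchanges are neutral.

- Suppose $i$ is a hole. If $x_{i+2}=1$, advance from $i+1$ to $i$. Otherwise advance from $i+1$ to the spike $i'$. If this moved the last one of $x$, then also fill $i$ and $i+1$.
- Suppose $i$ is a spike, so that $i+1<\ell(y)$. If $y_{i+2}=0$, retreat from $i$ to $i+1$. Otherwise retreat from the hole $i'$ to $i+1$.

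**Case II: $x\not\subseteq y$.** Let $v$ be the first position with $x_v=1$ and $y_v=0$, and let $S=\{i<v: x_i=0,\ y_i=1\}$. The set $S$ is nonempty, since otherwise $D(v)+E(v)=-1$. On $[0,v-1]$, both $E$ and $D$ are nonnegative and nondecreasing. Also $D(v)\ge D(v+1)$, because $x_v=1$. Put $t=\max\{0,-D(v+1)\}$.

Call an exchange within $[1,v]$ *safe* if its gain satisfies $0\le\tau\le t$ and, afterwards, $E,D\ge0$ on $[0,v]$. A safe exchange preserves $\sqsubseteq$. Indeed, (2) gives $\sigma\ge t$ and $E(k)\ge t$ for $k>v$. By (3), the exchange subtracts $\tau$ from these quantities and adds $\tau$ to $D(k)$ for $k>v$. So $E$ and $\sigma$ stay nonnegative, which gives (2) for $j\le v$. The inequalities with $j>v$ are unchanged.

Call an exchange *plain* if it is between some $i\in S$ and some $i'\in(i,v]$. If $i'=v$, it produces inclusion on $[0,v]$, so it is safe whenever $0\le\tau\le t$. If $i'<v$, it preserves inclusion on $[0,v-1]$. If it is also neutral, it leaves $E(v)$ and $D(v)$ unchanged. Thus, when $t=0$, every neutral plain exchange is safe.

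We show that there is a safe exchange that is plain or adjacent.

**Case II.a: $t\ge1$.** Among the first $v+1$ pairs, let $\nu$ be the number that are $00$ in $x$ but not in $y$. Each has an endpoint in $S$. Exactly $2-\deg_y(v)$ of the first $v+1$ pairs are $00$ in $y$ but not in $x$. Hence $t=2-\deg_y(v)-\nu$.

- Suppose $\deg_y(v)=0$. Then $\nu=2-t\in\{0,1\}$, so some $i\in S$ has $\deg_x(i)=t$. As $y_{v-1}=0$, we have $i\le v-2$ and $\deg_x(v)\le1$. Advancing from $v$ to $i$ has gain $t-\deg_x(v)\in[0,t]$.
- Suppose $\deg_y(v)=1$. Then $t=1$ and $\nu=0$, so every $i\in S$ has $\deg_x(i)=2$. Retreating from $i$ to $v$ has gain 1. For $i\le v-2$ this follows from $\deg_y(i)=2$. For $i=v-1$ the retreat is $1100\to1010$.

**Case II.b: $t=0$.** Now $E,D\ge0$ on $[0,v+1]$. Suppose there is no safe exchange that is plain or adjacent.

The argument below uses only positions $0,\dots,v+1$, and at position 0 it uses only $x_0=y_0$. It therefore has the symmetry $(x,y)\mapsto(1-y,1-x)$. This map fixes $S$ and $v$ and preserves neutrality. It interchanges $E$ with $D$, advances with retreats, and spikes with holes.

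*Step 1. If $i\in S$ has $\deg_y(i)=1$, then $y_{i-1}=1$ and $y$ vanishes on $[i+1,v+1]$.*

No zero of $y$ in $[i+2,v]$ has degree 1, since it would give a neutral plain retreat.

Suppose first that $y_{i-1}=1$ and $y_{i+1}=0$. Then $y_{i+2}=0$, since otherwise $1101\to1011$ is a neutral plain retreat. A one of $y$ in $[i+3,v+1]$ would produce a zero of degree 1 just before the first such one. This proves the claim in this case.

Suppose instead that $y_{i-1}=0$ and $y_{i+1}=1$. Let $w\in[i+2,v]$ be the first zero of $y$ after $i$. Its degree is 2, so $y$ reads $1101$ on $[w-2,w+1]$. The neutral retreat to $1011$ lowers $E(w-1)$ and $E(w)$ by one and changes no other value of $E$ or $D$. Pair $i+1$ is $11$ only in $y$, so $E\ge1$ on $[i+1,v-1]$. As this retreat is not safe, we must have $w=v$ and $E(v)=0$.

It follows that $E(v-1)=1$ and $x_{v-1}=1$. So pairs $i+2,\dots,v$ are all $11$ in $x$, and in particular $x_{i+1}=1$. Moreover, $E(v+1)\ge0$ forces $x_{v+1}=0$. Thus $\deg_x(i)=\deg_x(v)=1$, which gives a neutral plain advance, a contradiction.

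*Step 2. Every element of $S$ is a spike or a hole.*

By Step 1 and its symmetric version, only $\max S$ can have degree 1 in either word. As in Case I, no two elements of $S$ are then adjacent. If $v-1\in S$, its degrees in $x$ and $y$ differ by one, so one of them is 1. Hence every element without a degree 1 is a spike or a hole.

By symmetry, it remains to exclude $\deg_y(i)=1$ for $i=\max S$. In that case, on $[i-1,v+1]$,

$$y=1\,1\,0\cdots0\,0\,0,\qquad x=1\,0\,0\cdots0\,1\,\beta .$$

If $\beta=1$, advancing from $v$ to $i$ is neutral. If $\beta=0$, then pairs $i,\dots,v+1$ contain one more $00$ in $y$ than in $x$. So $D(i-1)=D(v+1)+1\ge1$, and there is a spike before $i$. Advancing from $v$ to that spike is neutral. Both exchanges are plain, a contradiction.

*Step 3. The remaining configuration is impossible.*

By Step 2, $v-1\notin S$, and by symmetry we may assume $x_{v-1}=y_{v-1}=1$. Then $E(v-1)=E(v)+1\ge1$, so there is a hole $i\le v-2$. If $v$ had degree 2 in either word, exchanging $i$ and $v$ in that word would be neutral. So $x_{v+1}=y_{v+1}=0$, and $D(v-1)=D(v)=D(v+1)+1\ge1$. There are three possibilities at position $v-2$.

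- If $y_{v-2}=0$, retreat by $0100\to0010$ on $[v-2,v+1]$. This lowers only $D(v-1)$ and $D(v)$, each by one, and is safe.
- If $x_{v-2}=1$, then $\deg_x(v-1)=2$ and $i\le v-3$. Advancing from $v-1$ to $i$ is neutral and plain.
- Otherwise $v-2$ is a hole. Advancing by $1011\to1101$ on $[v-3,v]$ is neutral and plain.

Each is a contradiction, so the required safe exchange exists.

**The last positions in Case II.** Since $v\le\ell(x)$, the condition $\ell(x^*)\ge\ell(y^*)$ can fail only after a non-adjacent advance from $v=\ell(x)$. Such an advance is plain, so $x^*\subseteq y$. Put $l=\ell(y)<v$.

If $x_l=1$ or $x_{l-1}=1$, then $\ell(x^*)\ge l-1$, and we fill $l$ if necessary. Otherwise $x$ vanishes on $[l-1,v-1]$, and we instead use the neutral advance from $v$ to $l$. Either way, we obtain a subset of $y$ with last position $l$ and at least $r(y)$ alarms. This gives a good pair. ∎

### B.4 Proof of Proposition B.1

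Assume $\bar x\sqsubseteq\bar y$ and $|x|\le|y|$. We first obtain a good pair.

If $\ell(x)\le\ell(y)$, extend the last alarm of $x$ to $\ell(y)$ by fills. The resulting pair has the same $E$, $D$ and $\sigma$ as $(\bar x,\bar y)$, so it is good.

If $\ell(x)>\ell(y)$, then $(x,y)$ is already good. Inequalities whose indices are at most $\ell(y)$ are unaffected by latching. For $j>\ell(y)$, we have $\Psi_j(y)=|y|\ge|x|\ge\Psi_j(x)$. For $k>\ell(y)$, (1) gives

$$\Phi_{jk}(y)=\Psi_j(y)+|y|\ge\Psi_j(x)+|x|\ge\Phi_{jk}(x).$$

Now apply Lemma B.3 repeatedly. Every fill or shift strictly increases the bounded integer $\sum_kh(k)$. So the process stops, and it can only stop at two equal words. ∎

## C Proof of Theorem 5.2

A detect leads from zero to any other word, and no move leads back. On nonzero words, no move increases $r$ or $f$. Jumps decrease $f$, cuts decrease $r$, and only cuts decrease the number of ones.

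If $\ell(y)\le L-2$, let $y'$ be $\bar y$ with position $L-1$ set to zero. Then $r(y')=r(y)+1$, $|y'|=|\bar y|-1$, and a cut leads from $y'$ to $y$.

**Part 1.** No jump can occur, so necessity follows from Lemma B.2. If $|x|\le|y|$, sufficiency is Proposition B.1.

Otherwise all inequalities for $\Psi$ are strict. With $j=L+1$ this gives $|y|<|x|\le|\bar x|<|\bar y|$, so $y'$ exists. We have $d_{y'}=d_{\bar y}$, and hence $\Psi_j(y')=\Psi_j(\bar y)-1\ge\Psi_j(\bar x)$. For $k\le L-2$, we have $\Phi_{jk}(y')=\Phi_{jk}(\bar y)$. For $k\ge L-1$, (1) gives

$$\Phi_{jk}(y')=\Psi_j(y')+|y'|\ge\Psi_j(\bar x)+|\bar x|\ge\Phi_{jk}(\bar x).$$

Thus $\bar x\sqsubseteq y'$ and $|x|\le|y'|$. Proposition B.1 leads from $x$ to $y'$, and a cut leads on to $y$.

**Part 2.** No cut can occur, so $|x|\le|y|$ is necessary. Conversely, shorten the alarms of $y$ from their right ends, keeping each nonempty, until $|x|$ ones remain. Jump from $x$ to this word and restore $y$ by fills.

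**Part 4.** Jump to the word with onset $f(x)-1$ that consists of $(10)^{r(x)-1}1^{|x|-r(x)+1}$ padded with zeros. Cut it down to its first $r(y)$ isolated ones. Since $r(y)\le|y|$ and the onset is still later than $f(y)$, Part 2 applies.

For Part 3 we need the meaning of $\mu$.

**Lemma C.1.** *For $1\le s\le r(x)$, we have $\mu_x(s)=\min\{|u|: x\preceq u,\ f(u)=f(x),\ r(u)=s\}$.*

*Proof.* For $s=r(x)$ no cut can occur, so the minimum is $|x|$. Let $s<r(x)$ and $f=f(x)$.

Suppose $u$ is as in the statement, with $|u|=s+\eta$. Then $\ell(u)\ge f+\eta+2s-2$ and $e_u(\ell(u))=\eta$. Part 1 gives $\bar x\sqsubseteq\bar u$, so

$$e_x(f+\eta+2s-2)\le e_{\bar x}(\ell(u))\le e_{\bar u}(\ell(u))=\eta .$$

Hence $|u|\ge\mu_x(s)$.

Conversely, let $\eta=\mu_x(s)-s$ and $w=f+\eta+2s-2$. Let $u_0$ consist of the first $s$ alarms of $x$. The previous paragraph, applied to $u_0$, gives $w\le\ell(u_0)\le\ell(x)-2$. Put

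$$u=0^{f-1}1^{\eta+1}(01)^{s-1}0^{L-w}.$$

We compare $\bar x$ with $u'$. We have $\sigma\ge0$. We also have $D\ge0$, because $u'$ has no pair $00$ after its onset. To see that $E\ge0$, consider four ranges of $k$.

- For $k\le f+\eta$, the count $e_{u'}(k)$ is the largest possible with onset $f$.
- For $f+\eta\le k\le w$, we have $e_{u'}(k)=\eta\ge e_x(w)=e_{\bar x}(w)$.
- For $w<k\le L-2$, pair $k$ of $u'$ is $11$.
- For $k\ge L-1$, we have $e_{u'}(k)=\eta+L-w-2$. This bounds $e_{\bar x}(k)$, since $\bar x$ has a zero strictly between $w$ and $L$.

So $\bar x\sqsubseteq u'$, which also gives $|x|\le|\bar x|\le|u'|$. By Proposition B.1, $x\preceq u'\preceq u$. ∎

**Part 3.** A sequence from $x$ to $y$ has exactly one move $u\to z$ that changes the onset. It is not a cut, so $|u|\le|z|$ and $r(u)\ge r(z)$.

If no cut follows, then $|u|\le|y|$, and cutting $u$ down to $s$ alarms shows $\mu_x(s)\le|y|$. If a cut follows, then $r(u)\ge s+1$, and Lemma B.2 gives $|u|\le|\bar z|<|\bar y|$. So $\mu_x(s+1)<|\bar y|$.

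Conversely, if $\mu_x(s)\le|y|$, apply Lemma C.1 and Part 2. Otherwise $|y|<\mu_x(s)\le\mu_x(s+1)<|\bar y|$, where the middle inequality follows from Lemma C.1 by cutting. Then $y'$ exists and $\mu_x(s+1)\le|y'|$. Lemma C.1 and Part 2 give $x\preceq y'\preceq y$. ∎

**Proof of Corollary 5.3.** Condition (2) can be checked in one pass by keeping the running minimum of $D$. All other quantities in Theorems 5.1 and 5.2 take a constant number of passes over each window.

For the second claim, necessity is clear. For sufficiency, let $U_i=\{p: p_j\preceq p\text{ for some }j\le i\}$. By hypothesis, $p_j\in U_i$ exactly when $j\le i$. So $\sum_i\mathbf 1_{U_i}+\varepsilon m_0$ produces the ranking for small $\varepsilon$. ∎

## D The Size of a Complete Panel

### D.1 Lower Bounds

A *standard example* is a family of pairs $(q^t,p^t)$ with $q^t\not\preceq p^t$, and with $q^t\preceq p^{t'}$ for $t\ne t'$. A complete panel needs a different member for each pair. Indeed, one member $m$ that preferred $q$ in two pairs would satisfy

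$$m(q^t)\le m(p^{t'})<m(q^{t'})\le m(p^t)<m(q^t).$$

A *graded family* in an anomaly window consists of pairs of nonzero words $(x_t,y_t)_{t\in T}$ and levels $\lambda(t)$ in a set of $\Lambda$ consecutive integers, such that:

- $r(y_{t'})\le r(x_t)$ for all $t,t'$;
- $x_t\not\preceq y_t$ for all $t$;
- $x_t\preceq y_{t'}$ whenever $t\ne t'$ and $\lambda(t)\le\lambda(t')$.

**Lemma D.1.** *If each window in a nonempty set $\mathcal A$ of anomaly windows has a graded family, then $K(g)\ge\prod_{A\in\mathcal A}|T_A|\big/\sum_{A\in\mathcal A}\Lambda_A$.*

*Proof.* Fix $|\mathcal A|-1$ normal windows, which is possible since $b\ge a-1$. For a tuple $\mathbf t=(t_A)$, let $q^{\mathbf t}$ equal $x_{t_A}$ on each $A\in\mathcal A$ and have a single one in each fixed normal window. Let $p^{\mathbf t}$ equal $y_{t_A}$ on each $A\in\mathcal A$. All other entries are zero.

By Theorem 5.1, $q^{\mathbf t}\preceq p^{\mathbf t'}$ if and only if $x_{t_A}\preceq y_{t'_A}$ for at least one $A$. Two distinct tuples with the same sum of levels have a coordinate with $t_A\ne t'_A$ and $\lambda(t_A)\le\lambda(t'_A)$. So the tuples with a given sum form a standard example. There are at most $\sum\Lambda_A$ possible sums. ∎

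For $1\le t\le L-1$, let $x_t$ and $y_t$ have a single one at positions $L-t$ and $L-t+1$, respectively, and put $\lambda(t)=t$. This is a graded family, and it proves the last claim of Theorem 6.1.

**Lemma D.2.** *A window of length $L\ge13M+3$, with $M\ge1$, has a graded family with $|T|=M^4$ and $\Lambda=M^2$.*

*Proof.* Let $P=00100$ and $Q=11011$. For $t=(\phi,\theta,j,k)\in\{1,\dots,M\}^4$, put $\lambda(t)=M\phi+\theta$ and

$$x_t=0^{2(M-\phi)}\;1^{\theta}0^{M+1-\theta}\;\;P^{j-1}\,01000\,P^{M-j}\;\;1010\;\;Q^{k-1}\,11101\,Q^{M-k},$$

$$y_t=0^{2(M-\phi)}\;1^{\theta+1}0^{M-\theta}\;\;P^{j-1}\,00010\,P^{M-j}\;\;1100\;\;Q^{k-1}\,10111\,Q^{M-k}.$$

Pad both words with zeros on the right. We have $r(x_t)=2M+4$ and $r(y_t)=2M+3$.

Suppose $\lambda(t)\le\lambda(t')$. If $\phi<\phi'$, then $x_t\preceq y_{t'}$ by Theorem 5.2(4).

Otherwise $\phi=\phi'$ and $\gamma:=\theta'-\theta+1\ge1$. The two words have the same first and last positions, and $|y_{t'}|-|x_t|=\gamma$. By Theorem 5.2(1), $x_t\preceq y_{t'}$ is equivalent to (2), with $\sigma=1$.

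Before the $P$-blocks, inclusion gives $E,D\ge0$. The first alarm contributes $(E,D)=(\gamma,\gamma)$. The block $01000$ lowers $D$ by one at its pairs 2 and 3, and $00010$ lowers it at its pairs 3 and 4. The middle blocks change the baseline to $(\gamma+1,\gamma-1)$. The block $11101$ lowers $E$ by one at its pairs 3 and 4, and $10111$ lowers it at its pairs 2 and 3. The minima are therefore as follows.

| Stretch | $\min E$ | $\min D$ |
|---|---|---|
| $P$-blocks | $\gamma$ | $\gamma-2$ if $j=j'$, otherwise $\gamma-1$ |
| middle blocks | $\gamma$ | $\gamma-1$ |
| $Q$-blocks and after | $\gamma-1$ if $k=k'$, otherwise $\gamma$ | $\gamma-1$ |

Thus (2) fails exactly when $\gamma=1$, $j=j'$ and $k=k'$, that is, when $t=t'$. ∎

For $L_i\ge16$, take $M_i=\lfloor(L_i-3)/13\rfloor\ge L_i/28$. Shorter windows have $L_i/28<1$ and can be left out. Lemmas D.1 and D.2 give

$$K(g)\ge\frac{1}{aL_1^2}\prod_{i=1}^a\Big(\frac{L_i}{28}\Big)^4 .$$

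If all windows are shorter than 16, this is trivial. The lower bound of Theorem 6.1 follows.

### D.2 Upper Bounds

An *up-set* is a set that is closed upward under $\preceq$. A *chain* is a family of sets that is totally ordered by inclusion.

**Lemma D.3.** *A window of length $L$ has a family $\mathcal F$ of $O(L^4)$ up-sets that is a union of $O(L^2)$ chains and has the following property. Whenever $1\le r(y)\le r(x)$ and $x\not\preceq y$, some member of $\mathcal F$ contains $x$ but not $y$.*

*Proof.* By Theorem 5.2, the following lexicographically ordered keys are nondecreasing on nonzero words:

- the key $(-r(x),|x|)$, with $O(L^2)$ values;
- the $O(L^2)$ keys $(-f(x),\Phi_{jk}(\bar x))$, each with $O(L^2)$ values;
- the $O(L)$ keys $(-f(x),\Psi_j(\bar x),|x|)$, each with $O(L^3)$ values.

The upper level sets of each key form a chain of up-sets. By Theorem 5.2, they separate all required pairs except possibly those with $\delta=1$ and $r(y)<r(x)$.

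For these pairs, let $f,s,w,\bar w\in\{1,\dots,L\}$. Define $U(f,s,w,\bar w)$ as the set of nonzero $z$ such that $f(z)\le f+1$ and

$$z\not\preceq\tilde y\quad\text{for all }\tilde y\text{ with }f(\tilde y)=f,\ r(\tilde y)=s,\ |\tilde y|\le w,\ |\bar{\tilde y}|=\bar w .$$

This is an up-set. With the parameters of $y$ itself, it excludes $y$, and it contains $x$ by Theorem 5.2(3).

The sets shrink as $w$ grows. Each contains all words with onset below $f$, and only words with onset at most $f+1$. So two such sets are nested whenever their values of $f$ differ by at least two. Fixing $s$, $\bar w$ and the parity of $f$ therefore gives a chain. ∎

We now construct a complete panel. Failures of conditions 1 and 2 of Theorem 5.1 are detected by one function per window. In a normal window, use the reversed lexicographic rank of $(r,|\cdot|)$. In an anomaly window, use $-r$, with the value $-n-1$ on the zero word.

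For condition 3, let $z(p)$ count the normal windows in which $p$ is zero. For any choice of $U_A\in\mathcal F_A\cup\{\emptyset\}$, put

$$F(p)=z(p)+\sum_A\mathbf 1[p_A\in U_A].$$

If $q\preceq p$, an indicator can drop only in a bad window, while $z$ rises by the number of cleared windows. So $F$ is nondecreasing by Theorem 5.1.

Suppose conditions 1 and 2 hold but condition 3 fails. Choose a separating set from Lemma D.3 in each bad window, and $\emptyset$ elsewhere. Then $F(q)>F(p)$. Hence some up-set $\{F\ge\theta\}$, with $1\le\theta\le a+b$, contains $q$ but not $p$.

Fix $\theta$ and all $U_A$ except the one in the longest window. Let that set range over one chain together with $\emptyset$. The resulting sets $\{F\ge\theta\}$ are nested. The sum of their indicators is thus a single nondecreasing function that strictly separates every pair separated by one of them. Counting these functions gives, for an absolute constant $C_0$,

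$$K(g)\le(a+b)+(a+b)\,C_0L_1^2\prod_{i=2}^aC_0L_i^4 .$$

Since $b\le a+1$, this completes the proof of Theorem 6.1. ∎

### D.3 Proof of Theorem 6.2

The proof of Lemma 4.1 still applies without trades. The consensus now says that condition 1 of Theorem 5.1 holds and no window is bad. A complete panel consists of the $a+b$ window functions above and one sum of indicators for each chain of Lemma D.3. Its size is $O(\sum_iL_i^2)$.

For the lower bound, fixing $\phi=\theta=1$ in Lemma D.2 gives a standard example with $M_i^2$ pairs in each window with $L_i\ge16$. In a shorter window, use the single pair $(1^{L_i},0)$.

We combine these as is usual for products of bounded orders (Trotter, 1992). Extend the first word of each pair by zeros everywhere. Extend the second by ones on all other anomaly windows and by zeros on all normal windows. Every word lies between $0$ and the all-ones word, so the union is a standard example. It has at least $\sum_i(L_i/28)^2$ pairs. ∎
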